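# TIGHT BOUNDS FOR SMALL-MEMORY COMPARISON METHODS ON READ-ONLY LP KNAPSACKS WITH GUB CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The linear programming (LP) knapsack problem with generalized upper bound (GUB) constraints can be solved in linear time when linear working memory is available. We determine its cost when the data are unsorted and read-only and the memory is small. The methods considered may be randomized and may read the columns in any order. They keep S bits and copies of S columns, and they examine costs through sign tests of polynomials in the columns kept.

Let there be n variables and m ≤ n/2 GUB sets, with integer knapsack coefficients of magnitude at most n, and let (log n)⁷ ≤ S ≤ n. We prove that the number of reads required, in the worst case over the set sizes, is

$$\Theta\big(n\cdot\min\{m,\ \log n/\log S\}\big).$$

For polylogarithmic S in this range and m ≥ log n, the optimal running time is Θ(n log n / log log n). Such methods can therefore improve on the n log n order of Glover and Klingman by a factor of log log n and no more. The best earlier lower bound for random access known to us, inherited from selection, is Ω(n log(log n / log S)).

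## 1. INTRODUCTION

The LP/GUB knapsack problem usually arises inside a larger computation, as a relaxation in branch and bound or as a step of the dual simplex method. Its columns then belong to the larger problem, and one would like to solve it without copying or rearranging them.

Glover and Klingman [9] gave a specialized dual simplex method of complexity O(n(log n + log m)), together with an Alternative Method that omits the initial ordering of the GUB sets. They conjectured that no method could retain its advantages on the general problem while matching the linear bound of Balas and Zemel [2] on the ordinary knapsack. Dyer [7] and Zemel [11] later gave O(n) methods. These repeatedly discard a fraction of the variables, and so must record which variables remain. Our purpose is to find how much of the improvement survives when there is no room for such a record.

Two earlier studies are closest to this question. Chan [4] proved that a randomized comparison method with read-only data and S bits of memory needs Ω(n log(log n / log S)) expected time to find a median. A median problem is an LP knapsack with equal coefficients, so the bound carries over. It is tight for medians, so that reduction can give nothing stronger.

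Chan and Chen [5] studied linear programming in fixed dimension with small memory. Under sequential access many passes are necessary even in two dimensions (see also [1], and [10] for selection). Under random access, however, they obtain linear expected time with O(log n) words. The LP/GUB knapsack has a dual in m + 1 variables, so the sequential lower bounds do not extend to random access when m is fixed.

We show that under random access each additional GUB set can force Ω(n) further reads, until the total reaches order n log n / log S. The result concerns read-only, unsorted data and methods that use costs through sign tests, as defined in Section 2.

The difficulty comes from the GUB structure. One slightly cheaper variable can take the value 1, use up its set, and displace the optimum in all the remaining sets. Such a variable can be recognized only beside another variable with nearly the same knapsack coefficient. A small memory can watch few coefficient ranges at once. It must therefore find one cheap variable before it knows where to look for the next.

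Sections 3 and 4 prove the lower bound. The device of cutting a computation into short stretches and counting the close pairs in each comes from Borodin et al. [3]. Nested families of subproblems occur in [1, 4, 10]. Our contribution is the construction by which GUB sets force searches to be made in succession, and its analysis. Section 5 obtains matching upper bounds by adapting methods of [5] and [6].

## 2. PROBLEM NOTATION AND COMPUTATIONAL MODEL

Let $J_1,\dots,J_m$ partition $\{1,\dots,n\}$ into sets of consecutive indexes. The problem is

$$\text{Minimize}\quad \sum_j c_jx_j \tag{1}$$

$$\text{subject to}\quad \sum_j a_jx_j=a_0, \tag{2}$$

$$\sum_{j\in J_k}x_j=1\quad(k=1,\dots,m),\qquad x\ge 0. \tag{3}$$

We consider feasible problems with real costs $c_j$, an integer $a_0$, and integers $a_j$ with $|a_j|\le n$. No order is assumed within a set. The *column* of $x_j$ is the triple $(j,a_j,c_j)$. As in [9], we write $\Theta_{fh}=(c_f-c_h)/(a_f-a_h)$. Logarithms are to base 2.

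A *program with memory S* is designed for given set sizes and a given $a_0$. It has at most $2^S$ states and has $S$ registers, each of which is empty or holds one column. It starts in a fixed state with empty registers. Every step has two parts.

(a) **Read.** The step number and the state determine a column and a register. The column is copied into the register.

(b) **Test.** The step number and the state determine a finite decision tree. Each node tests the sign of a real polynomial, of any degree, in the numbers held in the registers. (An empty register holds zeros.) The leaf reached gives the next state, any indexes to be appended to a write-only output, and whether to stop.

Only steps are counted, so a lower bound on steps is also a lower bound on running time. A *randomized program* is drawn, independently of the data, from a finite family of programs. Its random bits occupy no memory. A program *solves* a problem if it outputs at most $m+1$ indexes that include the support of an optimal solution.

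The model allows ratios to be stored, as pairs of columns, and compared. Sums of the $a_j$ can be kept in the state. The model does not allow the data to be rearranged, or a real number computed from columns no longer held to be retained exactly. Some restriction of the latter kind is needed, since one unrestricted real register can store arbitrarily many bits.

## 3. PROPERTIES OF A FAMILY OF HARD PROBLEMS

Let there be $m\ge6$ sets of $g$ variables each, so that $n=mg$, and let $S\ge\log n$. Define

$$H=1000\,m^3S^2,\qquad B=H^2,\qquad D=\min\Big\{\Big\lfloor \frac m2\Big\rfloor,\ \Big\lfloor\frac{\log g}{\log B}\Big\rfloor-1\Big\}, \tag{4}$$

and suppose $D\ge1$. For $0\le i\le D$ put

$$w_i=B^{D+1-i},\qquad m_i=m-i.$$

Thus $w_0\le g$ and $m_i\ge m/2\ge 3$. We take $a_0=mw_0/2$.

In every set the knapsack coefficients will be $0,1,\dots,g-1$ in some order. A *point* is a pair $(k,a)$ consisting of a set number and one of these values. An *arrangement* matches the variables of each $J_k$ with the points $(k,a)$. A *cost table* assigns a cost to each point. An arrangement and a cost table together specify a problem.

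A *cell of level i* is an interval $[hw_i,(h+1)w_i)$ with $h$ a nonnegative integer. It is the union of $B$ cells of level $i+1$, called its *children*. A point $(k,a)$ lies in a cell if $a$ does, whatever $k$ may be. A real number is *central at level i* if its remainder modulo $w_i$ lies in $[w_i/4,\,3w_i/4)$.

**The planted points**

We choose random points $p_0,\dots,p_{D-1}$ in distinct sets. The number $\mu_i$ below is the average coefficient that the other $m_i$ sets must supply once $p_0,\dots,p_{i-1}$ have the value 1. Begin with $\mu_0=w_0/2$, and for $i=0,\dots,D-1$ proceed as follows.

1. Let $V_i$ be the cell of level $i$ containing $\mu_i$.
2. Call an integer $a\in V_i$ *admissible* if $(m_i\mu_i-a)/m_{i+1}$ is central at level $i+1$.
3. Choose $p_i=(k,a)$ uniformly, with $a$ admissible and $k$ among the $m_i$ sets not yet used. Put $\mu_{i+1}=(m_i\mu_i-a)/m_{i+1}$.

Let $V_D$ be the cell of level $D$ containing $\mu_D$. Each $m_i\mu_i$ is an integer, and each $\mu_i$ is central at level $i$. In particular $\mu_i$ lies between the least and greatest integers of $V_i$.

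**Remark 1.** The cell $V_{i+1}$ is a child of $V_i$. Conditional on $p_0,\dots,p_{i-1}$, any given point

(a) equals $p_i$ with probability at most $8/(mw_i)$;

(b) equals $p_{i+1}$ with probability at most $16/w_i$, when $i\le D-2$.

*Proof.* Since $\mu_i$ is central, $|\mu_i-a|<3w_i/4$ for each integer $a\in V_i$. Hence

$$|\mu_{i+1}-\mu_i|=|\mu_i-a|/m_{i+1}<w_i/4,$$

and $\mu_{i+1}\in V_i$. This gives the first assertion.

Admissibility is periodic in $a$ with period $m_{i+1}w_{i+1}\le w_i$, and it holds for exactly half of each period. Complete periods cover at least half of $V_i$, so there are at least $w_i/4$ admissible values. There are at least $m/2$ choices of $k$, and (a) follows.

At most $mw_{i+1}/2$ admissible values lead to any one child. That child therefore becomes $V_{i+1}$ with probability at most $2mw_{i+1}/w_i$. Multiplying by the bound in (a) for $i+1$ gives (b). ∎

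**The costs**

Let

$$\varphi_i(a)=\sum_{h\ge1}\max\{0,\ a-hw_i+\tfrac12\}.$$

On the integers of any cell of level $i$, this convex function agrees with an affine function. At all other nonnegative integers it lies strictly above that affine function.

Let $\varepsilon$ be the reciprocal of a large integer. Give each cell, at each level, an *offset* in $\{0,\varepsilon,2\varepsilon,\dots,1-\varepsilon\}$. Write $z_i(a)$ for the offset of the cell of level $i$ containing $a$. We define cost tables $c^0,\dots,c^D$ by

$$c^0(k,a)=\sum_{i=0}^{D-1}\big(\varepsilon^{3i}\varphi_i(a)+\varepsilon^{3i+1}z_i(a)\big), \tag{5}$$

$$c^{i+1}(p_i)=c^i(p_i)-\varepsilon^{3i+2},\qquad c^{i+1}(p)=c^i(p)\ \text{ for }p\ne p_i. \tag{6}$$

The problem to be solved has the table $c^D$. The other tables serve only in the analysis. Note that $c^i$ does not depend on $p_i,\dots,p_{D-1}$.

**Remark 2.** Let $\varepsilon$ be sufficiently small. Then, for all offsets and all choices of planted points, every optimal solution under $c^D$ gives each of $p_0,\dots,p_{D-1}$ the value 1.

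*Proof.* By (5) and (6) the objective is $\sum_{l=0}^{3D-1}\varepsilon^lL_l(x)$, where

$$L_{3i}=\sum_j\varphi_i(a_j)x_j,\qquad L_{3i+1}=\sum_j z_i(a_j)x_j,\qquad L_{3i+2}=-x_{p_i}.$$

We first minimize $L_0,L_1,\dots$ in succession. Let $Q_0$ be the feasible polytope. For $i\ge1$, let $Q_i$ be the face on which $p_0,\dots,p_{i-1}$ have the value 1 and the other $m_i$ sets are supported in $V_{i-1}$. We claim that $L_{3i},L_{3i+1},L_{3i+2}$ lead from $Q_i$ to $Q_{i+1}$.

Let $\ell$ be the affine function that agrees with $\varphi_i$ on the integers of $V_i$. On $Q_i$ the used sets contribute a constant to $L_{3i}$. By (2) and (3), the other sets contribute at least $m_i\ell(\mu_i)$, with equality exactly when they are supported in $V_i$. Equality is attainable, since each of them can be given the mean $\mu_i$ within $V_i$.

On the resulting face $L_{3i+1}$ is constant. On the same face $x_{p_i}=1$ is attainable, since each of the remaining $m_{i+1}$ sets can be given the mean $\mu_{i+1}$ within $V_{i+1}\subset V_i$. This proves the claim.

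Now let $x^*$ be a vertex of $Q_D$, and let $x$ be a vertex of $Q_0$ outside $Q_D$. At the first $l$ for which $L_l(x)\ne L_l(x^*)$, we have $L_l(x)>L_l(x^*)$, and $L_l$ is not an offset term. There are finitely many vertices and choices of planted points, so this difference has a positive lower bound independent of $\varepsilon$ and the offsets. All the $L_l$ are uniformly bounded. For small $\varepsilon$, therefore, $x$ costs more than $x^*$. ∎

The offsets conceal a planted point that is examined without a near neighbor. Say that a point is *i-exposed* when the registers hold both it and a different point of the same cell of level $i$.

**Remark 3.** Fix a finite family of programs, each with finitely many steps. For all sufficiently small $\varepsilon$ there are offsets with the following property. For every choice of planted points, every $i$, and every filling of the registers in which $p_i$ is not $i$-exposed, each test of each program has the same outcome under $c^i$ and $c^{i+1}$.

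*Proof.* Choose the offsets independently and uniformly. Fix a test, the planted points, a level $i$, and a filling of the registers with indexes and points. If $p_i$ is absent from the registers, the outcome is unchanged.

Otherwise all other points held lie outside $V_i$, so their costs do not involve the offset of $V_i$. Condition on all the other offsets. The tested polynomial becomes a fixed polynomial in the cost $y$ of $p_i$. Its sign can differ at $y$ and $y-\varepsilon^{3i+2}$ only if it is nonzero and has a root in $[y-\varepsilon^{3i+2},\,y]$.

The value $y=c^i(p_i)$ is uniform over $1/\varepsilon$ numbers spaced $\varepsilon^{3i+2}$ apart, and each root affects at most two of them. The probability of a changed outcome is thus at most $2\varepsilon$ times the degree of the test. The number of cases is finite and independent of $\varepsilon$. For small $\varepsilon$, some choice of offsets avoids them all. ∎

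## 4. THE LOWER BOUND

From now on the arrangement is uniformly random and independent of the planted points. The next observation is the only place where the memory limit is used in an essential way. For $0\le i<D$ put

$$t_i=\Big\lfloor \frac{Hg}{12w_i}\Big\rfloor,\qquad\text{so that}\qquad \frac{Hg}{24w_i}\le t_i\le \frac g2. \tag{7}$$

The inequalities follow from $12\le H\le w_i\le g$.

**Remark 4.** Fix a program with memory $S$ and at most $n^2$ steps, a cost table, and a cell $V\subset[0,g)$ of level $i<D$. With probability at least $1-2^{1-S^2}$ over the arrangement, every stretch of at most $t_i$ consecutive steps of the run satisfies the following.

(a) Fewer than $H$ distinct points of $V$ are read.

(b) At most $10S^2$ points of $V$ are $(i+1)$-exposed at some step of the stretch.

*Proof.* A *start* consists of a step number, a state, and a filling of the registers. Since the cost table is fixed, the number of starts is at most

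$$n^2\,2^S(ng+1)^S\le 2^{3S+2S^2}\le2^{3S^2}.$$

Fix a start, and execute $t_i$ steps from it on a random arrangement. We do not condition on the start being reached, or on its being consistent with the arrangement.

Call a step a *hit* if it reads a variable not yet read in this execution and finds a point of $V$. Given the earlier reads, the coefficient of a new variable is uniform over the unseen values of its set, of which there are at least $g/2$. Each step is therefore a hit with conditional probability at most $2w_i/g$. The probability of $H$ or more hits is at most

$$\binom{t_i}{H}\Big(\frac{2w_i}{g}\Big)^H\le\Big(\frac{2e\,t_iw_i}{Hg}\Big)^H\le\Big(\frac e6\Big)^H\le2^{-4S^2}.$$

Call a hit a *repeat* if fewer than $H$ hits precede it and one of them lies in the same child of $V$. Each step is a repeat with conditional probability at most $2Hw_i/(Bg)=2w_i/(Hg)$. The probability of $4S^2$ or more repeats is at most

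$$\Big(\frac{2t_iw_i}{Hg}\Big)^{4S^2}\le 6^{-4S^2}.$$

Sum these bounds over all starts. With probability at least $1-2^{1-S^2}$, every start yields fewer than $H$ hits and fewer than $4S^2$ repeats. This covers every stretch of the actual run, and it gives (a).

For (b), divide the exposed points of $V$ into three classes.

- At most $S$ were held when the stretch began.
- At most $8S^2$ were read in the stretch and share a child with another point so read. Indeed, a child with $h\ge2$ hits accounts for $h-1$ repeats.
- Each remaining one is the only point read in its child. That child must then contain a point held at the beginning, so there are at most $S$ of these.

The total is at most $10S^2$. ∎

We can now prove the main result.

**Theorem 1.** Let there be $m\ge6$ GUB sets of equal size, let $S\ge\log n$, and suppose the number $D$ in (4) is positive. Take $a_0=mw_0/2$. For every randomized program with memory $S$ and at most $nD/8000$ steps, there is a problem that it solves with probability less than $1/4$. In this problem the costs are rational, and the coefficients of each set are $0,\dots,g-1$ in some order.

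*Proof.* Fix $\varepsilon$ and the offsets so that Remarks 2 and 3 hold for the whole family of programs. By averaging, it suffices to show that each member of the family succeeds with probability less than $1/4$ over the arrangement and the planted points.

Fix a member, and write $T=nD/8000$. Let $R_i$ be its run under the table $c^i$, all runs having the same arrangement. The actual run is $R_D$. For $i<D$, let $\tau_i$ be the first step of $R_i$ at which $p_i$ is $i$-exposed after the read, with $\tau_i=\infty$ if there is none. Put $\tau_{-1}=0$. We use two facts.

(i) The arrangement and $p_0,\dots,p_{i-1}$ determine $R_i$, $V_i$ and $\tau_{i-1}$.

(ii) The runs $R_i$ and $R_{i+1}$ hold the same points in their registers at all steps up to and including $\tau_i$. If $\tau_i=\infty$, they agree throughout and have the same output.

Fact (i) follows from the definitions. Fact (ii) follows from Remark 3 by induction on the steps. We now bound four exceptional events.

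*Event 1. For some $i<D$, the conclusion of Remark 4 fails for $c^i$ and $V_i$.*

The table and the cell are independent of the arrangement. The probability is therefore at most $D\,2^{1-S^2}<0.01$.

*Event 2. Event 1 does not occur, and for some $i\le D-2$ the point $p_{i+1}$ is $(i+1)$-exposed during $R_i$.*

Condition on the data in (i), and suppose the conclusion of Remark 4 holds for $c^i$ and $V_i$. By (7), the run $R_i$ can be cut into at most $T/t_i+1\le mDw_i/H$ stretches of length at most $t_i$. So at most $10S^2mDw_i/H$ points of $V_i$ are ever $(i+1)$-exposed in it. By Remark 1(b), they include $p_{i+1}$ with probability at most $160S^2mD/H$. Summing over $i$ and using $D\le m/2$, we bound the probability of Event 2 by

$$40S^2m^3/H=0.04.$$

*Event 3. Event 1 does not occur, and at least $D/2$ of the levels $0,\dots,D-1$ are quick.* Here level $i$ is *quick* if $\tau_{i-1}$ is finite and $R_i$ holds $p_i$ at one of the $\lfloor n/4000\rfloor$ steps following step $\tau_{i-1}$.

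Condition as before. By Remark 4(a) and (7), the number of points of $V_i$ held during those steps is at most

$$S+H\Big(\frac{n}{4000\,t_i}+1\Big)\le 2H+0.006\,mw_i.$$

By Remark 1(a), they include $p_i$ with probability at most $0.048+16H/(mw_i)\le0.05$. Markov's inequality bounds the probability of Event 3 by $0.1$.

*Event 4. The output of $R_{D-1}$ has at most $m+1$ indexes and includes that of $p_{D-1}$.*

By (i) and Remark 1(a), the probability is at most $8(m+1)/(mw_{D-1})<0.01$.

Suppose that none of the four events occurs. Then $p_{i+1}$ is never $(i+1)$-exposed in $R_i$. By (ii), a finite $\tau_i$ implies $\tau_{i+1}>\tau_i$, and an infinite $\tau_i$ implies an infinite $\tau_{i+1}$.

If $\tau_{D-1}$ were finite, we would therefore have $0<\tau_0<\dots<\tau_{D-1}\le T$. More than $D/2$ levels are not quick, and each of these has $\tau_i-\tau_{i-1}>n/4000$. This would give $\tau_{D-1}>T$, a contradiction.

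Hence $\tau_{D-1}=\infty$, and $R_D$ has the same output as $R_{D-1}$. That output is too long or omits $p_{D-1}$, so by Remark 2 it is wrong. The probability of success is thus at most $0.16$. ∎

The bound also applies to expected time. Suppose a method succeeds with probability at least 1/2. Stopping it after four times its worst-case expected number of steps leaves a method that succeeds with probability at least 1/4.

The costs in Theorem 1 depend on the program and may be long numbers. If costs are tested only by comparing two ratios $\Theta_{fh}$, they can be short. Remark 3 then involves $n^{O(D)}$ cases, all of degree one. In Remark 2 the vertices have denominators below $g$, so the differences used are at least $1/(2g^2)$, while each $L_l$ is bounded by a polynomial in $n$. Thus $1/\varepsilon=n^{O(D)}$ suffices, and the costs scale to integers of $O(\log^3 n)$ bits.

To pass to an arbitrary number of sets, put

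$$\lambda=\min\{m,\ \log n/\log S\}.$$

**Corollary 1.** Let $n$ be sufficiently large, $1\le m\le n/2$ and $\log n\le S\le n$. There are set sizes and a value of $a_0$ for which every randomized program with memory $S$ that solves each problem with probability at least $1/4$ needs $\Omega(n\lambda)$ steps.

*Proof.* Suppose first that $\lambda<328$. Take one set of $n-m+1$ variables and $m-1$ singletons. Let $a_0$, all coefficients and all costs be zero, except for a cost of $-1$ at a random place in the large set. A correct output names that variable and at most one other in its set. With $T$ steps the probability of success is at most $2(T+2)/n$, so $T=\Omega(n)$.

Now let $\lambda\ge328$. Take $m'=\min\{m-1,\lfloor\log n\rfloor\}$ sets of size $g=\lfloor n/(2m')\rfloor$. Distribute the other variables, with $a_j=c_j=0$, among $m-m'$ dummy sets.

A program for this problem yields one for the first $m'$ sets alone, with the same number of steps and memory $3S^2$. The new program records in its state which dummy column each register would hold, and it omits dummy indexes from the output. A correct output names a variable of each dummy set, so at most $m'+1$ indexes remain.

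For this smaller problem we have $m'g\ge n/4$, $g\ge\sqrt n$ and $\lambda-1\le m'\le S$. Hence (4) gives $B\le S^{41}$ and $D\ge\lambda/164$. Theorem 1 now applies. ∎

## 5. METHODS THAT ATTAIN THE BOUND

The dual of (1)–(3) maximizes $\theta a_0+\sum_k\pi_k$ subject to $\pi_k\le c_j-\theta a_j$ for $j\in J_k$. Equivalently, it maximizes the concave function

$$F(\theta)=\theta a_0+\sum_k\min_{j\in J_k}(c_j-\theta a_j).$$

If $a_0$ equals the sum of the least coefficients of the sets, or the sum of the greatest, two passes through the data solve the problem. Otherwise $F$ has a least maximizer $\theta^*$, which is a ratio $\Theta_{fh}$.

Given $\theta^*$, two passes produce the output. In each set, consider the minimizers at $\theta^*$ of least and of greatest coefficient. The first pass sums the least coefficients. The second switches sets, one at a time, to their greatest coefficient until the sum reaches or passes $a_0$. It reports both variables for the set where this happens, and the selected variable for each other set. It therefore remains to find $\theta^*$.

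**The Filtering Method**

This is the two-dimensional method of Chan and Chen [5], applied within each GUB set and with sampled trial values. Regard variable $j$ as the line $c_j-\theta a_j$. After round $l$ there is an open interval $I_l$ containing $\theta^*$, and a list of *survivors* that determines the lower envelope of every set on $I_l$. Initially $I_0$ is the real line and all variables survive. Round $l$ uses an integer $r_l\ge6$.

1. Cut the survivors of each set, in input order, into groups of $r_l$, the last possibly smaller. Consider the breakpoints in $I_{l-1}$ of the lower envelopes of the groups. In one pass, draw a uniform sample of $r_l$ of them by reservoir sampling (all of them, if there are fewer).

2. In a second pass, compute both one-sided derivatives of $F$ at each sampled value. Stop if one of these values is $\theta^*$. Otherwise the values cut $I_{l-1}$ into open intervals, and $I_l$ is the one containing $\theta^*$.

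3. In each group, retain one line for each piece of its envelope over $I_l$.

The survivors are never stored. Each pass regenerates them by sending the input through Step 3 of all earlier rounds, with one buffer per round.

Let $N_l$ be the number of survivors minus $m$, with $N_l=0$ once the method has stopped. In round $l$ the number of groups exceeds $m$ by at most $N_{l-1}/r_l$, and there are at most $N_{l-1}$ breakpoints. On either side of $\theta^*$, the expected number of breakpoints preceding the first sampled one is at most $N_{l-1}/r_l$. (Breakpoints equal to $\theta^*$ are assigned to one side.) Each group retains one more line than it has breakpoints in $I_l$. Consequently

$$\mathrm E\,N_l\le(3/r_l)\,\mathrm E\,N_{l-1}. \tag{8}$$

Until the method stops we have $N_l\ge1$, because $F$ is not affine near $\theta^*$.

Take every $r_l$ equal to $r=\lfloor\sqrt S\rfloor$. By (8), the method stops within $O(\log n/\log S)$ rounds with probability at least $3/4$. It holds $O(r\log n)$ columns and words of $O(\log n)$ bits. These fit in memory $S$ when $S\ge(\log n)^7$ and $n$ is large.

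To control arithmetic operations as well, take instead $r_l=\min\{r,\ 3\cdot2^{2^{l-1}}\}$. This adds $O(\log\log S)$ rounds. Now (8) gives $r_l\,\mathrm E\,N_{l-1}\le6n$ and $\mathrm E\,N_{l-1}\le 2^{1-l}n$, and hence

$$\sum_l \mathrm E\,N_{l-1}\log r_l=O(n).$$

A set reduced to one line bypasses the later buffers and contributes a single term common to all the derivatives. Thus the buffer of round $l$ costs $O(N_{l-1}\log r_l)$ operations per pass, and the derivatives in round $l$ cost $O(n+r_lN_{l-1})$. Every pass takes $O(n)$ expected operations.

**The Block Method**

For $m\le\log n$ we apply Clarkson's sampling method [6] recursively to blocks of variables. This follows the read-only method of [5], but we keep track of the dependence on $m$. Put $d=m+1$ and $q=48d^2$.

Hold a column of least and one of greatest coefficient from each set, and include these in every subproblem. For a list $X$ of variables, let $y(X)$ be the optimal dual solution of that subproblem with least $\theta$.

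If $|X|<q^2$, load $X$ and use the linear-time method of [7] or [11]. Otherwise cut $X$ into $q^2$ consecutive blocks of nearly equal size. Begin with an empty collection $W$ of blocks, and repeat the following trial.

1. Choose a random collection $R$ of $dq$ blocks, and compute $y(W\cup R)$ recursively.
2. Scan $X$ for the blocks that contain a violated dual constraint. If there are none, return the solution. If there are at most $2q$, add them to $W$.

We use two standard facts about linear programs in $d$ variables with lexicographically unique optima [6, 8]. First, some collection of at most $d$ blocks determines $y(X)$, and one of these blocks is violated whenever $y(W\cup R)\ne y(X)$. Second, if $\rho$ of $b$ blocks are sampled, the expected number of violated blocks is at most $d(b-\rho)/(\rho+1)$. Here that expectation is at most $q$.

Each trial therefore returns or enlarges $W$ with probability at least $1/2$, and $W$ is enlarged at most $d$ times. The expected number of trials is at most $2(d+1)\le4d$. Each recursive list has at most $3dq$ blocks, and hence at most $6d|X|/q=|X|/(8d)$ variables.

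It follows that the expected total length of the lists halves from one depth to the next. The expected number of reads is $O(dn)$. The same bound holds for operations, since locating a variable at depth $h$ takes $O(h+1)$ of them and $\sum_h(h+1)2^{-h}$ converges. The method holds $O(q^2)$ columns and words at each of $O(\log n)$ depths. This amounts to $O(\log^5 n)$ columns and $O(\log^6 n)$ bits.

Use the Block Method, stopped at four times its expected bound, when $m\le\log n/\log S$. Use the Filtering Method otherwise. The extra $O(\log\log S)$ rounds of its second version are $O(\log n/\log S)$ when $S\le n^{1/\log\log n}$. Together with Corollary 1, this establishes the following.

**Theorem 2.** Let $n$ be sufficiently large, $1\le m\le n/2$ and $(\log n)^7\le S\le n$. In the model of Section 2, and in the worst case over the set sizes and $a_0$, the number of steps necessary and sufficient to solve the LP/GUB knapsack problem with probability at least $3/4$ is

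$$\Theta\big(n\cdot\min\{m,\ \log n/\log S\}\big).$$

If also $S\le n^{1/\log\log n}$, the same order holds for the expected number of operations when reads, arithmetic and comparisons are all counted.

**Corollary 2.** Under the assumptions of Theorem 2, $O(n)$ steps suffice if and only if $m=O(1)$ or $S=n^{\Omega(1)}$. If $S$ is polylogarithmic and $m\ge\log n$, the optimal running time is $\Theta(n\log n/\log\log n)$.

It is useful to set these bounds beside the earlier ones. With unrestricted memory, selection, two-variable linear programming and the LP/GUB knapsack all take linear time. With read-only data and polylogarithmic memory, randomized comparison methods separate the three. Two-variable linear programming remains linear [5], selection takes $\Theta(n\log\log n)$ [4], and the LP/GUB knapsack takes $\Theta(n\log n/\log\log n)$. By Theorem 1, about $\log n/\log\log n$ sets of equal size already produce this last order.

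Finally, we note what is left open. The lower bound uses unsorted sets, and it does not cover methods that operate on the digits of the costs. For large $m$, Corollary 1 uses sets of unequal size. In particular it does not improve Chan's bound for the ordinary LP knapsack, in which every set has two variables. We do not know whether unequal coefficients alone make that problem as hard as the general one.
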